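\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\Lacc}{L_{\rm acc}}

\begin{document}
\title{A Short Proof of Acceleration for\\ Generalized Conditional Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the adaptive generalized conditional gradient method of Chen and Xu has a global linear rate and a local accelerated rate. The algorithm and the constants are unchanged, and no hypothesis is added. The main difficulty is to show that accelerated trials are accepted near the minimizer. We expand the acceptance test to second order, taking the oracle residual and the primal step as variables. The mixed terms cancel, and the sign of the test is read off from the eigenvalues of one matrix. The same matrix decides the test of the mirror-descent fallback. This computation replaces the residual identities, secant metrics, and absorption estimates of the original proof. It also shows that the curvature threshold for acceptance cannot be lowered.
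\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^m}F_\sigma(x),\qquad F_\sigma:=F+T_\sigma,
\end{equation}
with a Legendre function $F$ and a strongly convex regularizer $T_\sigma$. Each point $x$ has a dual point, an oracle point, and an oracle residual:
\begin{equation}\label{eq:oracle}
v:=-\nabla F(x),\qquad x^{++}:=\nabla T_\sigma^*(v),\qquad g(x):=x-x^{++}.
\end{equation}
A generalized conditional gradient step \cite{BLM} moves from $x$ toward $x^{++}$. It is also a mirror-descent step \cite{Bach} for the dual objective
$$
f(v):=F^*(-v)+T_\sigma^*(v).
$$

Chen and Xu \cite{CX} accelerate this iteration by a two-state scheme derived from the Hessian-driven Nesterov accelerated gradient (HNAG) flow \cite{CL}. Their method, adaptive HNAG (AHNAG), keeps a pair $(x,y)$ and a curvature estimate $\kappa$. It proposes a new pair $(\bar x,\bar y)$ with weight $\alpha=\kappa^{-1/2}$ and keeps it when a computable quantity $\mathcal R$ is nonpositive. After a rejection it falls back on a mirror step, which is shortened until a second quantity $\mathcal M$ is nonpositive.

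They prove that the primal--dual gap decays linearly from the start \cite[Theorem~4.2]{CX}, and that after a finite initial phase it falls below $\varepsilon$ in $O(\sqrt{L_\star}\log(1/\varepsilon))$ iterations \cite[Theorem~4.8]{CX}. Here $L_\star$ is the largest eigenvalue of the Jacobian $J$ of $g$ at the minimizer. Most of the work goes into showing that $\mathcal R\leq0$ near the minimizer when $\kappa>L_\star$. For this they derive two exact identities for $\mathcal R$, introduce two averaged Hessians as metrics, prove a local co-coercivity estimate, and absorb the mismatch between the metrics by Young's inequality \cite[Lemmas~4.4 and~4.5, Proposition~4.7]{CX}. A separate Hessian comparison handles $\mathcal M$.

Our contribution is to replace all of these steps by one Taylor expansion. Put $g=g(x)$, $d=\bar x-x$, and $B=\kappa I-J$. In the inner product defined by the Hessian of $F$ at the minimizer,
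\begin{equation}\label{eq:expansion}
\begin{aligned}
2\mathcal M&=-(Bd,d)+o(|d|^2),\\
2\mathcal R&=-\frac{|g|^2}{\kappa}-(Bd,d)+\frac{|Bd|^2}{(1+\alpha)\kappa}+o(|g|^2+|d|^2).
\end{aligned}
\end{equation}
No term couples $g$ with $d$. For $\kappa>L_\star$ we have $0\prec B\prec\kappa I$, so both quadratic forms are negative definite and both tests pass. The remaining ingredients are the one-step certificate, the estimate for the fallback, and the count of accepted trials. These short arguments are due to Chen and Xu. We include them in condensed form, so that no result of \cite{CX} is assumed.

Passing to the quadratic approximation at a solution is a classical device. Polyak \cite{Polyak} used it for momentum methods; see \cite{FY} for a recent application to Nesterov's method. Those works linearize the iteration, whereas we expand the tests that choose between its branches. The locally quadratic behavior of Bregman divergences also underlies the intrinsic triangle scaling exponent of \cite{HRX}. Some structure beyond relative smoothness \cite{LFN} is needed for acceleration, by the lower bound in \cite{DTdB}. With known smoothness and convexity constants in a fixed norm, Burns and Liang \cite{BL} obtain accelerated certificates for a different method that uses the same kind of oracle. To our knowledge, \cite{CX} contains the only previous analysis of AHNAG.

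Section~\ref{sec:dual} collects the duality formulas. Section~\ref{sec:method} describes the method and its certificate. Section~\ref{sec:convergence} proves \eqref{eq:expansion} and the two convergence theorems, and Section~\ref{sec:conclusion} closes with an open question.

\section{Duality for regularized convex problems}\label{sec:dual}
We work in the setting of \cite{CX} and keep most of its notation.

\subsection{Standing assumptions and the dual objective}
The functions $F$ and $T_\sigma$ are proper, lower semicontinuous, and convex, with $F$ Legendre and $T_\sigma$ strongly convex. The minimizer $x^\star$ of \eqref{eq:problem}, the initial point $x_0$, and all oracle points are assumed to belong to the convex set $\Omega:=\intr\dom F\cap\operatorname{ri}\dom T_\sigma$. A dual point carries the decoration of its primal point; for example, $\bar v=-\nabla F(\bar x)$ and $v^\star=-\nabla F(x^\star)$.

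We use the following textbook facts; see \cite[Sections~23 and~26]{Rock} and \cite[Proposition~12.60]{RW}. The map $\nabla F$ is a homeomorphism from $\intr\dom F$ onto $\intr\dom F^*$ with inverse $\nabla F^*$, and
\begin{equation}\label{eq:fenchel}
F^*(-v)=-\langle v,x\rangle-F(x).
\end{equation}
The conjugate $T_\sigma^*$ is finite with a Lipschitz gradient, and $x^{++}$ is the unique maximizer of $\langle v,\cdot\rangle-T_\sigma$. The optimality condition $v^\star\in\partial T_\sigma(x^\star)$ therefore reads $g(x^\star)=0$.

Let $D_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$. From $\nabla f(v)=-g(x)$ and \eqref{eq:fenchel}, respectively,
\begin{align}
f(\bar v)-f(v)&=\langle g(x),\nabla F(\bar x)-\nabla F(x)\rangle+D_f(\bar v,v),\label{eq:df}\\
D_f(\bar v,v)&=D_F(x,\bar x)+D_{T_\sigma^*}(\bar v,v).\label{eq:Df}
\end{align}

\subsection{The primal--dual gap}
Progress is measured by $\mathcal E(y,v):=F_\sigma(y)+f(v)$. By \eqref{eq:fenchel},
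\begin{equation}\label{eq:gap}
\mathcal E(y,v)-D_F(y,x)=T_\sigma(y)+T_\sigma^*(v)-\langle v,y\rangle.
\end{equation}
As a function of $y$, the right side is convex, nonnegative, and zero at $x^{++}$. In particular $\mathcal E(x^\star,v^\star)=0$, and hence
\begin{equation}\label{eq:split}
\mathcal E(y,v)=\mathcal E(y,v^\star)+\mathcal E(x^\star,v)\geq D_F(y,x^\star)+D_F(x^\star,x).
\end{equation}
The two middle terms are the nonnegative errors $F_\sigma(y)-F_\sigma(x^\star)$ and $f(v)-f(v^\star)$. Thus the \emph{stopping gap} $D_F(x^{++},x)=\mathcal E(x^{++},v)$ bounds the objective error at $x^{++}$.

\section{The adaptive accelerated method}\label{sec:method}

\subsection{Two steps and their tests}
Let $x,y\in\Omega$ and $\kappa\geq1$. The \emph{balanced trial} from $(x,y)$ with curvature $\kappa$ is
\begin{equation}\label{eq:trial}
\alpha=\frac1{\sqrt\kappa},\qquad
\bar x=\frac{x-\kappa^{-1}g(x)+\alpha y}{1+\alpha},\qquad
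\bar y=\frac{y+\alpha\bar x^{++}}{1+\alpha}.
\end{equation}
It \emph{passes} if $\mathcal R\leq0$, where
\begin{equation}\label{eq:R}
\mathcal R:=f(\bar v)-f(v)+(1+\alpha)D_F(\bar y,\bar x)-D_F(y,\bar x).
\end{equation}
The \emph{mirror step} from $x$ with curvature $\kappa$ is $\bar x=x-\kappa^{-1}g(x)$. It \emph{passes} if $\mathcal M\leq0$, where
\begin{equation}\label{eq:M}
\mathcal M:=D_f(\bar v,v)-\kappa D_F(x,\bar x).
\end{equation}
All these points are convex combinations of $x$, $y$, and oracle points, so they lie in $\Omega$. For a mirror step, the pairing in \eqref{eq:df} equals $-\kappa[D_F(x,\bar x)+D_F(\bar x,x)]$, which gives
\begin{equation}\label{eq:descent}
f(\bar v)-f(v)=\mathcal M-\kappa D_F(\bar x,x).
\end{equation}

\subsection{The certificate and the algorithm}
The test \eqref{eq:R} is justified by the next inequality, which is \cite[Proposition~3.2]{CX}.

\begin{lemma}[One-step certificate]\label{lem:certificate}
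Let $x,y,\bar x\in\Omega$ and $\alpha\geq0$ be arbitrary. Put $\bar y=(y+\alpha\bar x^{++})/(1+\alpha)$ and define $\mathcal R$ by \eqref{eq:R}. Then
$$
(1+\alpha)\mathcal E(\bar y,\bar v)-\mathcal E(y,v)\leq\mathcal R\leq f(\bar v)-f(v)+\alpha D_F(\bar x^{++},\bar x).
$$
\end{lemma}
\begin{proof}
By \eqref{eq:gap}, the function $\mathcal E(\cdot,\bar v)-D_F(\cdot,\bar x)$ is convex and vanishes at $\bar x^{++}$. Hence
$$
(1+\alpha)\bigl[\mathcal E(\bar y,\bar v)-D_F(\bar y,\bar x)\bigr]\leq\mathcal E(y,\bar v)-D_F(y,\bar x).
$$
Since $\mathcal E(y,\bar v)=\mathcal E(y,v)+f(\bar v)-f(v)$, this is the first inequality. The second is convexity of $D_F(\cdot,\bar x)$.
\end{proof}

Algorithm~\ref{alg} is \cite[Algorithm~2]{CX}. We write $L_k$ for the curvature on entry to iteration $k$ and $\widehat L_k$ for its value after backtracking.

\begin{algorithm}[H]
\caption{AHNAG (Chen and Xu)}\label{alg}
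\begin{algorithmic}[1]
\REQUIRE $x_0=y_0\in\Omega$, $1\leq L_0\leq L_{\max}$, $0<\rho<1$, $r>1/\rho$, $\varepsilon_{\rm tol}\geq0$.
\FOR{$k=0,1,\ldots$}
\STATE Stop with output $x_k^{++}$ if $D_F(x_k^{++},x_k)\leq\varepsilon_{\rm tol}$.
\IF{the balanced trial from $(x_k,y_k)$ with curvature $L_k$ passes}
\STATE Take it as $(x_{k+1},y_{k+1})$, with $\alpha_k=L_k^{-1/2}$ and $L_{k+1}=\max\{1,\rho L_k\}$.
\ELSE
\STATE Let $\widehat L_k$ be the first of $L_k,2L_k,4L_k,\ldots$ for which the mirror step from $x_k$ passes.
\STATE Take $x_{k+1}=x_k-g(x_k)/\widehat L_k$.
\STATE Stop with output $x_{k+1}^{++}$ if $D_F(x_{k+1}^{++},x_{k+1})\leq\varepsilon_{\rm tol}$.
\STATE Take $\alpha_k=[f(v_k)-f(v_{k+1})]/D_F(x_{k+1}^{++},x_{k+1})$.
\STATE Take $y_{k+1}=(y_k+\alpha_kx_{k+1}^{++})/(1+\alpha_k)$ and $L_{k+1}=\min\{r\widehat L_k,L_{\max}\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the first branch $\mathcal R\leq0$ is tested. In the second, $\alpha_k\geq0$ by \eqref{eq:descent}, and this weight makes the upper bound in Lemma~\ref{lem:certificate} zero. With $\mathcal E_k:=\mathcal E(y_k,v_k)$, either branch therefore gives
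\begin{equation}\label{eq:step}
(1+\alpha_k)\mathcal E_{k+1}\leq\mathcal E_k,\qquad\alpha_k\geq0.
\end{equation}

\section{Convergence analysis}\label{sec:convergence}

\subsection{Proof outline}
By \eqref{eq:step}, both rates come down to lower bounds on $\alpha_k$. A bound of order $1/L_{\max}$ holds at every iteration and drives the iterates to $x^\star$. There the expansion \eqref{eq:expansion} shows that neither test can fail at a curvature above a fixed $\Lacc>L_\star$. The curvature thus settles below $2r\Lacc$. Each rejection multiplies it by at least $r$, so rejections must be offset by a proportional number of accepted trials.

\subsection{Global linear convergence}
Define the sublevel sets
$$
X_0:=\{x\in\intr\dom F:\ f(v)-f(v^\star)\leq\mathcal E_0\},\qquad
Y_0:=\{y:\ F_\sigma(y)-F_\sigma(x^\star)\leq\mathcal E_0\},
$$
and let $\mathcal X$ be the convex hull of $X_0\cup\{x^{++}:x\in X_0\}\cup Y_0$.

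\medskip\noindent
\emph{Assumption {\rm(A)}.} We have $\mathcal X\subseteq\Omega$. There are a norm $\|z\|_H=(z^\top Hz)^{1/2}$ and constants $0<\mu\leq\Lambda$, $\ell_g\geq0$, and $L\geq1$ such that, for all $x,\bar x\in\mathcal X$,
\begin{gather*}
\frac\mu2\|\bar x-x\|_H^2\leq D_F(\bar x,x)\leq\frac\Lambda2\|\bar x-x\|_H^2,\\
\|g(\bar x)-g(x)\|_H\leq\ell_g\|\bar x-x\|_H,\qquad D_f(\bar v,v)\leq LD_F(x,\bar x).
\end{gather*}

Assumption (A) of \cite{CX} gives these bounds with the same constants. It requires that $F$ be $\mu$-strongly convex and $\Lambda$-smooth near $\mathcal X\subseteq\Omega$, which makes $g$ Lipschitz there, and its relative-smoothness condition contains the last inequality. We do not use its compactness conditions.

\begin{theorem}[Global linear convergence]\label{thm:global}
Let {\rm(A)} hold, let $L_{\max}\geq\max\{L_0,2L\}$, and put $c_{\rm d}:=\mu/[\Lambda(1+\ell_g)^2]$. Then each search in Algorithm~\ref{alg} is finite, no curvature exceeds $L_{\max}$, and
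\begin{equation}\label{eq:global}
\mathcal E_k\leq\Bigl(1+\frac{c_{\rm d}}{L_{\max}}\Bigr)^{-k}\mathcal E_0.
\end{equation}
Moreover,
\begin{equation}\label{eq:errors}
\|x_k-x^\star\|_H^2+\|y_k-x^\star\|_H^2\leq\frac2\mu\mathcal E_k,\qquad
D_F(x_k^{++},x_k)\leq\frac{\Lambda\ell_g^2}{\mu}\mathcal E_k.
\end{equation}
In particular, on an infinite run $x_k,y_k\to x^\star$ and $D_F(x_k^{++},x_k)\to0$, so the algorithm stops whenever $\varepsilon_{\rm tol}>0$.
\end{theorem}
\begin{proof}
The updates keep $L_k\in[1,L_{\max}]$, while \eqref{eq:step} and \eqref{eq:split} keep $x_k\in X_0$ and $y_k\in Y_0$. For \eqref{eq:global} we need $\alpha_k\geq c_{\rm d}/L_{\max}$. This is clear for an accepted trial, since $c_{\rm d}\leq1$.

After a rejection, the mirror steps lie on the segment $[x_k,x_k^{++}]\subseteq\mathcal X$, so they pass as soon as $\kappa\geq L$. The search therefore ends with $\widehat L_k\leq\max\{L_k,2L\}\leq L_{\max}$. By \eqref{eq:descent},
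$$
f(v_k)-f(v_{k+1})\geq\widehat L_kD_F(x_{k+1},x_k)\geq\frac{\mu}{2L_{\max}}\|g(x_k)\|_H^2.
$$
Hence $x_{k+1}\in X_0$ and $x_{k+1}^{++}\in\mathcal X$. Since $\|x_{k+1}-x_k\|_H\leq\|g(x_k)\|_H$,
$$
D_F(x_{k+1}^{++},x_{k+1})\leq\frac\Lambda2\|g(x_{k+1})\|_H^2\leq\frac\Lambda2(1+\ell_g)^2\|g(x_k)\|_H^2.
$$
The left side is positive unless the algorithm stops, and dividing the two estimates gives $\alpha_k\geq c_{\rm d}/L_{\max}$.

The first bound in \eqref{eq:errors} follows from \eqref{eq:split} and $x^\star\in\mathcal X$. It implies the second, because $g(x^\star)=0$ gives $D_F(x_k^{++},x_k)\leq\frac\Lambda2\ell_g^2\|x_k-x^\star\|_H^2$.
\end{proof}

\subsection{Second-order expansion of the tests}
The local hypothesis is also that of \cite{CX}.

\medskip\noindent
\emph{Assumption {\rm(B)}.} The functions $F$ and $T_\sigma^*$ are $C^2$ near $x^\star$ and $v^\star$, respectively, and $H_\star:=\nabla^2F(x^\star)\succ0$.
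\medskip

Write $(a,b):=a^\top H_\star b$ and $|a|:=(a,a)^{1/2}$. Differentiating \eqref{eq:oracle}, set
$$
J:=Dg(x^\star)=I+\nabla^2T_\sigma^*(v^\star)H_\star,\qquad
L_\star:=\lambda_{\max}(J)=1+\lambda_{\max}\bigl(H_\star\nabla^2T_\sigma^*(v^\star)\bigr).
$$
The form $((J-I)a,b)=(H_\star a)^\top\nabla^2T_\sigma^*(v^\star)(H_\star b)$ is symmetric and positive semidefinite. Thus $J$ is self-adjoint for $(\cdot,\cdot)$, with eigenvalues in $[1,L_\star]$.

\begin{proposition}[Both tests pass near the minimizer]\label{prop:accept}
Let {\rm(B)} hold and let $L_\star<\Lacc\leq L_{\max}$. If $x,y\in\Omega$ are close enough to $x^\star$, then the balanced trial and the mirror step both pass for all $\kappa\in[\Lacc,L_{\max}]$.
\end{proposition}
\begin{proof}
For either step, put $g=g(x)$, $d=\bar x-x$, and $B=\kappa I-J$. Let $x,y\to x^\star$. The oracle is continuous and fixes $x^\star$, so the convex combinations $\bar x$ and $\bar y$ tend to $x^\star$ uniformly in $\kappa$. All $o$-terms refer to this limit and are uniform for $\kappa\in[1,L_{\max}]$.

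Continuity of the Hessians gives $2D_F(a,b)=(1+o(1))|a-b|^2$ as $a,b\to x^\star$, and
\begin{gather*}
\nabla F(\bar x)-\nabla F(x)=H_\star d+o(|d|),\qquad g(\bar x)=g+Jd+o(|d|),\\
2D_{T_\sigma^*}(\bar v,v)=((J-I)d,d)+o(|d|^2).
\end{gather*}
By \eqref{eq:Df}, $2D_f(\bar v,v)=(Jd,d)+o(|d|^2)$. For the mirror step, \eqref{eq:M} now gives
$$
2\mathcal M=-(Bd,d)+o(|d|^2).
$$

For the balanced trial, use $\alpha^2=1/\kappa$ to rewrite the two updates in \eqref{eq:trial} as
$$
y-\bar x=\alpha(\kappa d+g),\qquad
(1+\alpha)(\bar y-\bar x)=y-\bar x-\alpha g(\bar x)=\alpha Bd+o(|d|).
$$
Insert these and \eqref{eq:df} into \eqref{eq:R}, term by term:
\begin{align*}
2\mathcal R&=2(g,d)+(Jd,d)+\frac{|Bd|^2}{(1+\alpha)\kappa}-\frac{|\kappa d+g|^2}{\kappa}+o(|g|^2+|d|^2)\\
&=-\frac{|g|^2}\kappa-(Bd,d)+\frac{|Bd|^2}{(1+\alpha)\kappa}+o(|g|^2+|d|^2).
\end{align*}
This proves \eqref{eq:expansion}.

If $\kappa\geq\Lacc$, the eigenvalues of $B$ lie in $[\delta,\kappa-1]$, where $\delta:=\Lacc-L_\star>0$. Hence $|Bd|^2\leq(\kappa-1)(Bd,d)$ and $(Bd,d)\geq\delta|d|^2$, so that
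$$
2\mathcal M\leq-\delta|d|^2+o(|d|^2),\qquad
2\kappa\mathcal R\leq-|g|^2-\delta|d|^2+o(|g|^2+|d|^2).
$$
Both right sides are nonpositive once $x$ and $y$ are close enough to $x^\star$.
\end{proof}

\subsection{Local accelerated rate}
Only the count of accepted trials remains.

\begin{theorem}[Local accelerated convergence]\label{thm:local}
Let {\rm(A)} and {\rm(B)} hold, let $L_{\max}\geq\max\{L_0,2L,2rL_\star\}$, and let $L_\star<\Lacc\leq2L_\star$. Each infinite run of Algorithm~\ref{alg} has an index $N$ with the following property. For all $k\geq N$, we have $L_k\leq2r\Lacc$, and the number $A_k$ of indices in $\{N,\ldots,k-1\}$ at which the balanced trial passes satisfies
\begin{equation}\label{eq:count}
A_k\geq\max\left\{0,\frac{(k-N)\log r-\log(2r\Lacc)}{\log(r/\rho)}\right\}
\end{equation}
and
\begin{equation}\label{eq:local}
\mathcal E_k\leq\Bigl(1+\frac1{\sqrt{2r\Lacc}}\Bigr)^{-A_k}\mathcal E_N.
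\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:global} and Proposition~\ref{prop:accept}, from some iteration on neither test fails at a curvature $\kappa\geq\Lacc$. A rejected trial then has $L_k<\Lacc$, and its search ends with $\widehat L_k<2\Lacc$. Since $r\Lacc\leq L_{\max}$, it follows that
$$
rL_k\leq L_{k+1}\leq2r\Lacc\quad\text{after a rejection},
$$
while $L_{k+1}=\max\{1,\rho L_k\}$ after an acceptance. In both cases $L_{k+1}\leq\max\{\rho L_k,2r\Lacc\}$. As $\rho<1$, we get $L_k\leq2r\Lacc$ from some later index $N$ on. For $k\geq N$, the lower bounds on the ratios $L_{j+1}/L_j$ give
$$
2r\Lacc\geq L_k/L_N\geq r^{\,k-N}(\rho/r)^{A_k},
$$
which together with $A_k\geq0$ is \eqref{eq:count}. Finally, \eqref{eq:local} follows from \eqref{eq:step}, because the $A_k$ accepted trials have $\alpha_j\geq(2r\Lacc)^{-1/2}$ and the other iterations have $\alpha_j\geq0$.
\end{proof}

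Thus the asymptotic share of accepted trials is at least $\log r/\log(r/\rho)$. When $r$ and $\rho$ are fixed, $O(\sqrt{L_\star}\log(1/\varepsilon))$ iterations beyond $N$ bring $\mathcal E_k$ below $\varepsilon$ as $\varepsilon\downarrow0$. By \eqref{eq:split} and \eqref{eq:errors}, the same holds for the primal error, the dual error, and the stopping gap.

\begin{remark}[The threshold is sharp]\label{rem:sharp}
For $1\leq\kappa<L_\star$, the balanced trial fails at states arbitrarily close to the solution. Let $Je=L_\star e$ with $e\neq0$. Since $L_\star>1$, the vector $e$ lies in the range of $\nabla^2T_\sigma^*(v^\star)$. This range is parallel to the affine hull of $\dom T_\sigma$, because $\nabla T_\sigma^*$ takes values in $\dom T_\sigma$. Hence $x=x^\star$ and $y=x^\star+te$ lie in $\Omega$ for small $t$. For this state $g=0$ and $d=\alpha te/(1+\alpha)$, so \eqref{eq:expansion} gives
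$$
2\mathcal R\geq(L_\star-\kappa)|d|^2+o(|d|^2)>0
$$
for small $t\neq0$. By continuity, $\mathcal R$ stays positive when $x$ is moved slightly off $x^\star$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
Near a nondegenerate minimizer, the matrix $\kappa I-Dg(x^\star)$ governs both tests of AHNAG. One expansion in the oracle residual and the step makes this visible, and the accelerated rate of Chen and Xu follows with its original constants.

Remark~\ref{rem:sharp} concerns arbitrary states near the solution, and a given run may seldom visit the unfavorable ones. The experiments in \cite{CX} report curvatures that settle below $L_\star$. It would be interesting to know whether the explicit quadratic form in \eqref{eq:expansion} predicts the level at which they settle.

\end{document}
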